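# Locating Faulty Sensors without Reconstructing the Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing, faulty sensors are usually found by reconstructing the signal and discarding the readings that disagree with it. We ask how many unknown signals are needed to find all of them when too few sensors work for any signal to be reconstructed. For a Gaussian matrix, independent Bernoulli–Gauss signals of dimension $N$, noiseless working sensors and faulty sensors that record Gaussian noise, we prove a sharp threshold at $(\log N)/\Gamma$ signals. The exponent $\Gamma$ is explicit, and the threshold is reached in polynomial time. We then determine the worst fault. It is not noise with the statistics of a true measurement, but a quieter Gaussian noise. As long as they are a minority, faulty sensors that collude and know the matrix, but not the signals, cannot force a higher threshold than this noise does. For centered Gaussian faults, the same exponent gives the rate at which the state evolution threshold of Cal-AMP approaches the calibrated one.

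## 1 Introduction

Compressed sensing (CS) recovers a sparse signal from fewer linear measurements than it has components [1]. In a real device, some of the sensors may have failed without the user knowing which. Schülke, Caltagirone and Zdeborová [2] treated this as a blind calibration problem: $P$ unknown signals are measured by the same sensors, a fraction $\epsilon$ of which record only noise. In their experiments, the phase transition of their algorithm Cal-AMP approaches that of a perfectly calibrated device as $P$ grows. As the hardest case, they take a noise with the mean and variance of a true measurement, so that no sensor looks suspicious on its own.

Their phase diagrams contain a region in which even a calibrated device cannot reconstruct the signals. Yet this is where one most needs to know which sensors to replace. The task is not hopeless, because a poor estimate of a signal still predicts each correct reading a little. Two questions follow. How many signals does it take to locate every faulty sensor, and which faults are the hardest to locate?

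We answer both in the model of [2].

- When working sensors are fewer than the non-zero components of a signal, by a constant factor, there is a sharp threshold at $P=(\log N)/\Gamma$ for Gaussian faults. A polynomial-time algorithm based on approximate message passing (AMP) reaches it.
- The matched noise is not the hardest. The least favourable noise has a strictly smaller variance.
- For $\epsilon<1/2$, this noise remains least favourable among all faults that are independent of the signals, including colluding sensors that know the matrix.

## 2 Faulty sensors: Model and notations

### 2.1 Notations

We write $\mathcal N(y;m,\sigma)$ for the Gaussian density of mean $m$ and **variance** $\sigma$, and $\xi$ for a standard normal variable. The rows of $\mathbf F$ are $\mathbf F_\mu$, and $\mathbf F_S$ is the submatrix with rows in $S$. The component-wise product is $\odot$, and $\mathrm{clip}_R$ is the projection on $[-R,R]$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The constants $c,C>0$ do not depend on $N$.

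We use Gaussian concentration and the inequalities of Sudakov–Fernique, Chevet and Grothendieck in their textbook forms [3].

### 2.2 Measurement process

The matrix $\mathbf F\in\mathbb R^{M\times N}$ has iid centered Gaussian entries of variance $1/N$. The signals $\mathbf x_1,\dots,\mathbf x_P$ have iid entries of law
$$p_X(x)=(1-\rho)\delta(x)+\rho\,\mathcal N(x;0,1),\qquad \rho\in(0,1].$$
Each sensor is faulty with probability $\epsilon\in(0,1)$. All these variables are independent. We call $S$ the set of working sensors, which record $y_{\mu l}=\langle\mathbf F_\mu,\mathbf x_l\rangle$. For the other sensors we consider two models.

- **Gaussian faults**, as in [2]. The faulty readings are iid with density $\mathcal N(y;m_f,\sigma_f)$, $\sigma_f>0$, independently of everything else. The matched case is $(m_f,\sigma_f)=(0,\rho)$.
- **Colluding faults.** The array of faulty readings is an arbitrary function of $\mathbf F$, $S$ and additional randomness independent of the signals.

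The goal is to recover $S$ exactly from $(\mathbf F,\mathbf y)$. The parameters are fixed and known, and
$$M/N\to\alpha\in(0,\infty),\qquad P/\log N\to\lambda\in(0,\infty).$$
The effective measurement rate is $a=\alpha(1-\epsilon)$.

### 2.3 Properties of AMP for compressed sensing

Let $\mathrm{mmse}(q)$ and $i(q)$ be the minimal mean square error and the mutual information for $x\sim p_X$ observed through $\sqrt q\,x+\xi$. The function $\mathrm{mmse}=2i'$ decreases continuously and strictly from $\rho$ to $0$ [4]. Put
$$\psi(q)=q\,\mathrm{mmse}(q),\qquad \alpha_{\rm CS}=\sup_q\psi(q).$$
For $0<a<\alpha_{\rm CS}$, let $q(a)$ be the smallest solution of $\psi(q)=a$, and let
$$V(a)=\mathrm{mmse}(q(a))\in(0,\rho).$$
This function is left-continuous. The sequence $V_0=\rho$, $V_{t+1}=\mathrm{mmse}(a/V_t)$ decreases to $V(a)$, its largest fixed point.

We rely on two published results for one signal and a calibrated matrix with $(a+o(1))N$ rows.

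**State evolution** [5, Theorem 1 and Lemma 1]. Let $\hat f_t(u)=\mathbb E[x\mid x+\sqrt{V_t/a}\,\xi=u]$, which is odd and Lipschitz. Let $b_0=0$ and $b_t=V_t/V_{t-1}$. Starting from $\mathbf x^0=0$, iterate
$$\mathbf r^t=\mathbf F\mathbf x-\mathbf F\mathbf x^t+b_t\mathbf r^{t-1},\qquad \mathbf x^{t+1}=\hat f_t(\mathbf x^t+a^{-1}\mathbf F^T\mathbf r^t).\tag{1}$$
For fixed $t$, both $\|\mathbf x^t\|^2/N$ and $\langle\mathbf x^t,\mathbf x\rangle/N$ tend to $\rho-V_t$ in probability. The empirical law of $\mathbf r^t$ converges, with its second moment, to the centered Gaussian of variance $V_t$. We have replaced the empirical Onsager coefficients by their limits $b_t$, which moves the iterates by $o(\sqrt N)$.

**Mutual information** [6, Theorem 1 and Corollary 1]. For $\Delta>0$ and a standard Gaussian vector $\mathbf w$,
$$\frac1N I(\mathbf x;\mathbf F\mathbf x+\sqrt\Delta\,\mathbf w\mid\mathbf F)\to\inf_{0\le v\le\rho}\Big[\frac a2\log\Big(1+\frac v\Delta\Big)+\Psi(v)\Big],\quad \Psi(v)=\sup_{q\ge0}\Big[i(q)-\frac{qv}2\Big].\tag{2}$$

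We also need the following property, proved in Appendix A.

**Lemma 1.** *The set $\{\psi<\rho\}$ is an interval starting at $0$, on which $\psi$ is strictly increasing. Moreover $\psi(q)\to\rho$ as $q\to\infty$. Hence $V$ is continuous on $(0,\rho)$. If $\rho<1$, then $\alpha_{\rm CS}>\rho$ and the supremum is attained, so that $V(\alpha_{\rm CS})$ is also defined.*

### 2.4 Main results

For $V\in(0,\rho)$ and $\theta\in[0,1]$, put $\sigma_\theta=V+\theta(\rho-V)$ and $\tau_\theta=\theta\sigma_f+(1-\theta)\sigma_\theta$. Define
$$\Gamma(V;m_f,\sigma_f)=\max_{\theta}\Big[\frac{1-\theta}2\log\frac{\sigma_\theta}V+\frac12\log\frac{\tau_\theta}{\sigma_f^{\theta}\sigma_\theta^{1-\theta}}+\frac{\theta(1-\theta)m_f^2}{2\tau_\theta}\Big],\tag{3}$$
$$\Gamma_*(V)=\max_{\theta}\ \frac{1-\theta}2\log\frac{\sigma_\theta}V.\tag{4}$$
Let $\sigma_*(V)\in(V,\rho)$ be the solution of
$$\sigma_*\big(1+\log(\sigma_*/V)\big)=\rho.\tag{5}$$

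**Theorem 1 (Gaussian faults).** *Let $\epsilon\in(0,1)$, $a<\alpha_{\rm CS}$ and $\Gamma=\Gamma(V(a);m_f,\sigma_f)$.*

1. *If $\lambda\Gamma>1$, a polynomial-time algorithm returns $S$ w.h.p.*
2. *If $a<\rho$ and $\lambda\Gamma<1$, every estimator returns $S$ with probability tending to zero.*

**Theorem 2 (the worst fault).**

1. *For all $V\in(0,\rho)$ we have $\Gamma(V;m_f,\sigma_f)\ge\Gamma_*(V)$, with equality exactly when $(m_f,\sigma_f)=(0,\sigma_*(V))$.*
2. *Let $\epsilon<1/2$, $a<\alpha_{\rm CS}$ and $\lambda\Gamma_*(V(a))>1$. Then a single polynomial-time algorithm returns $S$ w.h.p., uniformly over all colluding faults.*

For $a<\rho$ and $\epsilon<1/2$, the worst-case threshold is therefore $(\log N)/\Gamma_*(V(a))$, and independent noise of variance $\sigma_*<\rho$ attains it. For example, $V=\rho/11$ gives $\sigma_*\approx0.40\rho$ and $\Gamma_*\approx0.49$, against $\Gamma\approx0.54$ for the matched noise. Section 5 gives the corresponding statement for the transition of Cal-AMP.

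### 2.5 Technical conditions

- **The lower bound cannot hold for $a>\rho$.** Take $k=\lceil\rho'N\rceil$ with $\rho<\rho'<\min(a,1)$, or $k=N$ if $\rho=1$. W.h.p. any $k+1$ working sensors are consistent with a $k$-sparse vector. Almost surely, $k+1$ sensors that include a Gaussian fault are not. Exhaustive search then finds $S$ from one signal.
- **Collusion requires $\epsilon<1/2$.** Otherwise, let each faulty sensor join a set $S'$ with probability $(1-\epsilon)/\epsilon$. Let $S'$ measure independent fake signals and let the rest output zero. The sets $S$ and $S'$ are then indistinguishable.
- Running time is counted in operations on real numbers.

### 2.6 Relation to existing work

Robust and corrupted sensing [7, 8], like [2], finds faults in a regime where the signal is recovered. The state evolution of Cal-AMP for fixed $P$ was derived in [9]. The closest work below the reconstruction threshold concerns a different unknown, the common support of many signals [10, 11]. We know of no earlier sharp threshold or least favourable fault for the present problem.

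Several ideas in the proofs come from elsewhere. An almost exact estimate followed by local tests, with a Chernoff-type threshold, is a standard scheme in community detection [12]. The use of Grothendieck's inequality is from [13], and our feasible set is of the kind used for semirandom cliques [14]. The minimization over fault laws is an instance of Sibson's identity [15]. We also use Sudakov's principle on typical projections [16], the small complexity of Lipschitz images exploited in [17], and the entropy increments of Reeves and Pfister [18].

## 3 The identification algorithm

We first design a test for one sensor, given predictions of its readings. We then find a set that differs from $S$ in $o(N)$ places. Finally, we show that predicting and testing repeatedly removes all remaining errors. Throughout, $V=V(a)$.

### 3.1 The test for one sensor

Consider a prediction $\omega\sim\mathcal N(\omega;0,\rho-V)$ of a reading $y$. Under the law $\mathcal P_w$ of a working sensor, $y=\omega+\sqrt V\xi$. Under the law $\mathcal P_f$ of a Gaussian fault, $y$ is independent of $\omega$. The log-likelihood ratio is
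$$\ell(\omega,y)=\log\frac{\mathcal N(y;\omega,V)}{\mathcal N(y;m_f,\sigma_f)}.$$
A Gaussian integration gives
$$\mathbb E_\omega\,\mathcal N(y;\omega,V)^\theta=(V/\sigma_\theta)^{(1-\theta)/2}\,\mathcal N(y;0,\sigma_\theta)^\theta.\tag{6}$$
Integrating (6) against $\mathcal N(y;m_f,\sigma_f)^{1-\theta}$ shows that the bracket in (3) equals
$$-\log\mathbb E_fe^{\theta\ell}=-\log\mathbb E_we^{-(1-\theta)\ell}.$$
It is thus strictly concave in $\theta$ and vanishes at $0$ and $1$. Its maximum $\Gamma$ is the Chernoff information between $\mathcal P_w$ and $\mathcal P_f$.

**Proof of Theorem 2, part 1.** The function in (4) is strictly concave, and its maximizer $\theta_*$ satisfies $\sigma_{\theta_*}=\sigma_*$ by differentiation. The last two terms of (3) are non-negative. At $\theta_*$ they both vanish only for $(m_f,\sigma_f)=(0,\sigma_*)$, so $\Gamma>\Gamma_*$ for all other parameters.

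For $(0,\sigma_*)$, these terms have a minimum at $\theta_*$. The whole bracket is then stationary at $\theta_*$, and concavity gives $\Gamma=\Gamma_*$. ∎

For these parameters, (6) says more:
$$\mathbb E_\omega e^{\theta_*\ell(\omega,y)}=e^{-\Gamma_*}\qquad\text{for every }y.\tag{7}$$
No choice of readings can therefore increase this moment. For colluding faults we always use the $\ell$ of $(0,\sigma_*)$ and write $\Gamma=\Gamma_*$.

We need a bounded version of $\ell$. Let $\theta$ be the maximizer in (3), and fix $\Gamma'$ with $1/\lambda<\Gamma'<\Gamma$. For a smooth compactly supported cutoff $0\le\chi\le1$ on $\mathbb R^2$, set $\varphi=\chi\,\mathrm{clip}_L(\ell)-(1-\chi)L$. This function is Lipschitz and constant outside a compact set. It satisfies
$$e^{\theta\varphi}\le e^{\theta\ell}+e^{-\theta L},\qquad e^{-(1-\theta)\varphi}\le e^{-(1-\theta)\ell}+e^{-(1-\theta)L}+e^L1_{\chi\ne1}.$$
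Taking first $L$ and then the set $\{\chi=1\}$ large enough, we obtain
$$\mathbb E_we^{-(1-\theta)\varphi}<e^{-\Gamma'},\qquad
\begin{cases}\mathbb E_fe^{\theta\varphi}<e^{-\Gamma'}&\text{(Gaussian faults)},\\ \sup_y\mathbb E_\omega e^{\theta\varphi(\omega,y)}<e^{-\Gamma'}&\text{(colluding faults)}.\end{cases}\tag{8}$$

### 3.2 Initialization

Let $\mathbf G$ be $\mathbf F\mathbf F^T$ with its diagonal set to zero. With $P'=\lfloor P/2\rfloor$ and $\beta=2\rho e^{-2\rho}$, define
$$u_{\mu l}=\sin(y_{\mu,2l}-y_{\mu,2l-1}),\qquad W_{\mu\nu}=\frac{G_{\mu\nu}}{P'}\sum_{l\le P'}u_{\mu l}u_{\nu l},\qquad B_{\mu\nu}=W_{\mu\nu}-\frac\beta N.$$
Let $\|\mathbf A\|_\square$ be the maximum of $\mathbf v^T\mathbf A\mathbf v'$ over sign vectors. Let $\|\mathbf A\|_{\rm Gr}$ be the maximum of $\sum A_{\mu\nu}\langle\mathbf v_\mu,\mathbf v'_\nu\rangle$ over vectors of norm at most one. Grothendieck's inequality gives $\|\mathbf A\|_{\rm Gr}\le2\|\mathbf A\|_\square$. The next lemma is proved in Appendix B.

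**Lemma 2.** *W.h.p. $\|\mathbf B_{S\times S}\|_\square$ and $\|\mathbf W_{S^c\times S}\|_\square$ are $o(N)$. For Gaussian faults, so is $\|\mathbf W_{S^c\times S^c}\|_\square$.*

With $K_0=\lfloor(1-\epsilon)M-M^{2/3}\rfloor$, we minimize $\|\mathbf B\odot\mathbf Z\|_{\rm Gr}$, to additive accuracy one, subject to
$$\mathbf Z\succeq0,\qquad0\le Z_{\mu\nu}\le Z_{\mu\mu}\le1,\qquad\operatorname{tr}\mathbf Z=K_0,\qquad\sum_\nu Z_{\mu\nu}=K_0Z_{\mu\mu}.\tag{9}$$
Writing the norm in its dual form makes this a semidefinite program. The average of $\mathbf 1_T\mathbf 1_T^T$ over all sets of size $K_0$ is a strictly feasible point. We put $T_0=\{\mu:Z_{\mu\mu}\ge1/2\}$.

**Lemma 3.** *For Gaussian faults, and for colluding faults with $\epsilon<1/2$, w.h.p. $|T_0\triangle S|=o(N)$.*

*Proof.* W.h.p. $K_0\le|S|\le K_0+o(N)$. For $T\subset S$ of size $K_0$, the matrix $\mathbf 1_T\mathbf 1_T^T$ is feasible and has objective $o(N)$. The computed solution therefore satisfies $\sum_{S^c\times S}B_{\mu\nu}Z_{\mu\nu}=o(N)$.

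Since $\mathbf Z$ is a Gram matrix of vectors of norm at most one, Lemma 2 also gives $\sum_{S^c\times S}W_{\mu\nu}Z_{\mu\nu}=o(N)$. Subtracting, $\sum_{S^c\times S}Z_{\mu\nu}=o(N^2)$.

Let $n=\sum_{\mu\notin S}Z_{\mu\mu}$. By (9),
$$K_0\,n=o(N^2)+\sum_{S^c\times S^c}Z_{\mu\nu}.$$
For Gaussian faults the last sum is $o(N^2)$, by the argument just given. For colluding faults it is at most $|S^c|\,n$, and $K_0-|S^c|\ge cN$. In both cases $n=o(N)$. Then also $\sum_{\mu\in S}(1-Z_{\mu\mu})=|S|-K_0+n=o(N)$. ∎

### 3.3 Resulting update scheme

Split the sensors into $J$ fixed groups $\mathcal F_1,\dots,\mathcal F_J$ whose sizes differ by at most one. Take $b_t$ and $\hat f_t$ as in (1), for the rate $a_J=a(1-1/J)$. Given a trusted set $T$, a group $j$ and a signal $l$, run $t_0$ steps of
$$r^t_\mu=1_{\mu\in T\setminus\mathcal F_j}\,\mathrm{clip}_R\big(y_{\mu l}-\langle\mathbf F_\mu,\mathbf x^t\rangle+b_tr_\mu^{t-1}\big),\qquad\mathbf x^{t+1}=\hat f_t(\mathbf x^t+a_J^{-1}\mathbf F^T\mathbf r^t)\tag{10}$$
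from $\mathbf x^0=0$. Call the output $\hat{\mathbf x}^j_l(T)$. The predictions and the score of a sensor $\mu\in\mathcal F_j$ are
$$\omega_{\mu l}(T)=\langle\mathbf F_\mu,\hat{\mathbf x}^j_l(T)\rangle,\qquad\Phi_\mu(T)=\frac1P\sum_l\varphi(\omega_{\mu l}(T),y_{\mu l}).$$

> **Algorithm 1**
>
> **Initialization:** solve (9) and set $T=T_0$.
>
> **Main loop:** repeat $\lceil\log_2M\rceil$ times the update $T\leftarrow U(T):=\{\mu:\Phi_\mu(T)>0\}$.
>
> **Result:** $T$ is the estimate of $S$.

### 3.4 The true set is a fixed point

**Lemma 4.** *There are constants $J,t_0,R$ and $\delta>0$ such that w.h.p. $\Phi_\mu(S)>\delta$ for all $\mu\in S$ and $\Phi_\mu(S)<-\delta$ for all $\mu\notin S$.*

*Proof.* Fix $j$, and write $\mathbf x=\mathbf x_l$ and $\hat{\mathbf x}=\hat{\mathbf x}_l^j(S)$. Let $\mathcal H$ consist of $S$ and the rows of $\mathbf F$ outside $\mathcal F_j$. W.h.p. these rows form a matrix of bounded operator norm, which we assume.

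*Overlaps.* Without clipping, (10) with $T=S$ is the iteration (1) at rate $a_J$. Clipping moves the output by at most $C\sum_{t<t_0}\|\mathbf r^t-\mathrm{clip}_R\,\mathbf r^t\|$, where $\mathbf r^t$ are the unclipped residuals and $C$ does not depend on $R$. Choose $J$, then $t_0$, then $R$ large. By state evolution and left-continuity of $V$, the Gram matrix of $(\hat{\mathbf x},\mathbf x)/\sqrt N$ is then w.h.p. as close as we wish to the covariance of $\mathcal P_w$.

*Fixing the rows.* The law $p_X$ is the image of a standard Gaussian by an odd nondecreasing map $\Upsilon$ with $|\Upsilon(g)|\le|g|$. Where $\Upsilon\neq0$, its derivative is $\mathcal N(g;0,1)/(\rho\,\mathcal N(\Upsilon(g);0,1))\le1/\rho$. Given $\mathcal H$, both $\mathbf x$ and $\hat{\mathbf x}$ are therefore odd $C$-Lipschitz functions of a standard Gaussian vector. Hence
$$\mathbb E[\langle\mathbf v,\hat{\mathbf x}\rangle^2+\langle\mathbf v,\mathbf x\rangle^2\mid\mathcal H]\le C\|\mathbf v\|^2.$$
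For a bounded Lipschitz function $h$ on $\mathbb R^2$, it follows that
$$\mathbf v\mapsto\mathbb E[h(\langle\mathbf v,\hat{\mathbf x}\rangle,\langle\mathbf v,\mathbf x\rangle)\mid\mathcal H]$$
is $C$-Lipschitz. The rows $\mathbf F_\mu$, $\mu\in\mathcal F_j$, are independent of $\mathcal H$. By Gaussian concentration, w.h.p. the value of this map at each of them is within $N^{-1/3}$ of its mean. That mean is the conditional expectation of the integral of $h$ against the centered Gaussian law whose covariance is the Gram matrix above.

Thus, for any finite family of functions $h$ and any tolerance, the constants can be chosen so that w.h.p.
$$\mathbb E\big[h(\omega_{\mu l}(S),\langle\mathbf F_\mu,\mathbf x_l\rangle)\mid\mathbf F,S\big]$$
is within that tolerance of $\mathbb E_wh$, for every sensor $\mu$.

*Large deviations.* The family $\{e^{\theta\varphi(\cdot,y)}\}_{y\in\mathbb R}$ is totally bounded in the supremum norm. So w.h.p. the first inequality of (8) holds for every working sensor, and the second for every faulty one, with expectations conditional on $(\mathbf F,S)$.

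Condition on $(\mathbf F,S)$, and in the colluding case also on the faulty readings. The law of the signals is unchanged, and the $P$ terms of each score are independent. By Markov's inequality, a given sensor violates the claim with probability at most $e^{-(\Gamma'-\delta)P}$. This is $o(1/N)$ if $\lambda(\Gamma'-\delta)>1$. ∎

### 3.5 Contraction

The few faulty sensors that remain in $T$ may act together against chosen working sensors, and $T$ depends on all the data. We therefore need a statement that is uniform in $T$ and in the faulty readings.

**Lemma 5.** *There is $\delta_0>0$ such that w.h.p., for every $T$ with $1\le|T\triangle S|\le\delta_0N$,*
$$|U(T)\triangle S|<\tfrac12|T\triangle S|.$$

*Proof.* Fix $j$, $l$ and $s\ge1$, and condition on $\mathcal H$ and $\mathbf x_l$. Put $L_s=\log(eM/s)$. Consider sequences $\mathbf e=(\mathbf e^t)_{t<t_0}$ of vectors of $\mathbb R^M$ supported outside $\mathcal F_j$. Let $\Xi(\mathbf e)$ be the output of (10) with $T=S$ when $\mathbf e^t$ is added to $\mathbf r^t$ at each step. The map $\Xi$ is $C$-Lipschitz and is determined by $\mathcal H$ and $\mathbf x_l$.

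Let $\mathcal E_s$ be the set of sequences whose terms are $s$-sparse with entries bounded by $R$. Given the same past, the residuals for $T$ and for $S$ differ only on $T\triangle S$, and by at most $R$ per entry. By induction on $t$,
$$|T\triangle S|\le s\quad\Longrightarrow\quad\hat{\mathbf x}^j_l(T)-\hat{\mathbf x}^j_l(S)\in\mathcal K_s:=\Xi(\mathcal E_s)-\Xi(0),$$
whatever the faulty readings are.

The set $\mathcal K_s$ has radius at most $C\sqrt s$. By Sudakov–Fernique, its Gaussian width is at most $C$ times that of $\mathcal E_s$, hence at most $Cs\sqrt{L_s}$. The set $\mathcal V_s$ of $s$-sparse unit vectors supported in $\mathcal F_j$ has width at most $C\sqrt{sL_s}$. The rows in $\mathcal F_j$ are independent of $\mathcal K_s$. Chevet's inequality and Gaussian concentration therefore give
$$\sup_{\mathbf v\in\mathcal V_s,\ \mathbf k\in\mathcal K_s}\mathbf v^T\mathbf F\mathbf k\le Cs\sqrt{L_s/N}$$
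with probability at least $1-e^{-2sL_s}\ge1-M^{-2}$. W.h.p. this holds for all $j,l,s$ together.

Let $s=|T\triangle S|$ and let $A$ be any set of at most $s$ sensors. Since $\varphi$ is Lipschitz,
$$\sum_{\mu\in A}\big(\Phi_\mu(T)-\Phi_\mu(S)\big)^2\le\frac CP\sum_l\sum_{\mu\in A}\big(\omega_{\mu l}(T)-\omega_{\mu l}(S)\big)^2\le\frac{Cs^2L_s}N<\frac{\delta^2s}2,$$
provided $s\le\delta_0N$ with $\delta_0$ small. By Lemma 4, each sensor of $U(T)\triangle S$ contributes at least $\delta^2$. There cannot be $\lceil s/2\rceil$ of them. ∎

By Lemmas 3 and 5, Algorithm 1 reaches $S$, and by Lemma 4 it stays there. None of the bounds depends on the colluding strategy. This proves Theorem 1, part 1, and Theorem 2, part 2.

## 4 Lower bound on the number of signals

We now prove Theorem 1, part 2. We show that some faulty sensor looks much more like a working one than like a faulty one, even when all other labels are known.

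### 4.1 Reduction to one sensor

Fix $a<a'<\rho$. We condition each support to have size within $N^{2/3}$ of $\rho N$, and $S$ to have size at most $a'N$. This changes the model by $o(1)$ in total variation. It ensures that the readings have a density for every candidate $S$.

Let $\mathcal D=(S,\mathbf F_S,\mathbf y_S)$, and let $p_l(\cdot\mid\mathbf v)$ be the density of $\langle\mathbf v,\mathbf x_l\rangle$ given $\mathcal D$. W.h.p. $|S|+1\le a'N$. The posterior $\pi$ of the set of working sensors then satisfies, for $\nu\notin S$,
$$\frac{\pi(S\cup\{\nu\})}{\pi(S)}=\frac{1-\epsilon}\epsilon\Lambda_\nu,\qquad\Lambda_\nu=\prod_l\frac{p_l(y_{\nu l}\mid\mathbf F_\nu)}{\mathcal N(y_{\nu l};m_f,\sigma_f)}.$$
Every estimator satisfies $\Pr(\hat S=S)\le\Pr(\pi(S)>u)+u$ for all $u>0$. It suffices to prove that $\max_{\nu\notin S}\Lambda_\nu\to\infty$ in probability.

We condition on $S$, with $K=|S|$ and $K/N\to a$. In this section, $\hat{\mathbf x}_l$ and $\boldsymbol\Sigma_l$ are the mean and covariance of $\mathbf x_l$ given $\mathcal D$. The next lemma is proved in Appendix C.

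**Lemma 6.** *If $a<\rho$, then $\|\hat{\mathbf x}_l\|^2/N\to\rho-V$ in probability and $\mathbb E\|\boldsymbol\Sigma_l\|_{\rm op}=o(N)$.*

### 4.2 Change of measure

Since $\mathbf F_S\hat{\mathbf x}_l=\mathbf F_S\mathbf x_l$, w.h.p. $\|\hat{\mathbf x}_l\|\ge c\sqrt N$ for all $l$. Given $\mathbf F_S$, these vectors are independent, with second-moment matrices bounded by the identity. So $\mathbb E\langle\hat{\mathbf x}_l,\hat{\mathbf x}_k\rangle^2\le N$ for $k\ne l$.

On a $\mathcal D$-measurable event $\mathcal G$ of probability $1-o(1)$, the unit vectors $\mathbf n_l=\hat{\mathbf x}_l/\|\hat{\mathbf x}_l\|$ thus have pairwise inner products at most $N^{-1/3}$ in absolute value. Orthonormalizing gives vectors $\mathbf e_l$ with $\|\mathbf e_l-\mathbf n_l\|\le N^{-1/4}$. Expectations below are restricted to $\mathcal G$.

For a faulty sensor $\nu$, write $y_l=y_{\nu l}$ and
$$\mathbf F_\nu=\mathbf F^\perp+\sum_l\frac{\omega_l\,\mathbf e_l}{\sqrt{N(\rho-V)}},$$
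where $\mathbf F^\perp$ is orthogonal to all the $\mathbf e_l$. Given $\mathcal D$, the pairs $(\omega_l,y_l)$ are iid of law $\mathcal P_f$ and independent of $\mathbf F^\perp$.

Consider the Gaussian law $Q\propto e^{\theta\ell}\mathcal P_f$. At the maximizer of (3), $\mathbb E_Q\ell=0$ and the relative entropy $D(Q\|\mathcal P_f)$ equals $\Gamma<1/\lambda$. Increasing $\theta$ slightly, we get
$$\gamma:=\mathbb E_Q\ell>0,\qquad D(Q\|\mathcal P_f)<\Gamma''<1/\lambda$$
for some $\Gamma''$. Let $\mathbb Q$ be the law obtained by drawing the pairs $(\omega_l,y_l)$ from $Q$, leaving $\mathcal D$ and $\mathbf F^\perp$ unchanged.

**Lemma 7.** *Uniformly in $l$,*
$$\mathbb E_{\mathbb Q}\big[\log\mathcal N(y_l;\omega_l,V)-\log p_l(y_l\mid\mathbf F_\nu)\big]_+\to0.$$

*Proof.* Given $\mathcal D$ and its support $I$, the signal $\mathbf x_l$ is Gaussian. Its covariance is the projector $\Pi_I$ on the vectors supported in $I$ that lie in $\ker\mathbf F_S$. This projector has rank $(v_0+o(1))N$, where $v_0=\rho-a$. Its mean $\bar{\mathbf x}_I$ is the projection of $\mathbf x_l$ on the orthogonal complement within $\mathbb R^I$, so $\|\bar{\mathbf x}_I\|^2$ has law $\chi_K^2$. Therefore
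$$p_l(y\mid\mathbf F_\nu)=\mathbb E_{I\mid\mathcal D}\,\mathcal N(y;\langle\mathbf F_\nu,\bar{\mathbf x}_I\rangle,v_I),\qquad v_I=\|\Pi_I\mathbf F_\nu\|^2.\tag{11}$$
Only $P$ coordinates of $\mathbf F_\nu$ are tilted. Under $\mathbb Q$, we thus have $v_I\to v_0$, and $Nv_I$ dominates a chi-square variable with $cN$ degrees of freedom. Each positive or negative moment of $v_I$ is bounded for large $N$.

Draw $I$ and $I'$ independently given $\mathcal D$. The vector $\bar{\mathbf x}_I$ has conditional mean $\hat{\mathbf x}_l$ and covariance at most $\boldsymbol\Sigma_l$. Lemma 6 and the bound $\operatorname{tr}\boldsymbol\Sigma_l^2\le\|\boldsymbol\Sigma_l\|_{\rm op}\operatorname{tr}\boldsymbol\Sigma_l$ give, in probability,
$$\frac{\|\bar{\mathbf x}_I\|^2}N\to a,\qquad\frac{\langle\bar{\mathbf x}_I,\bar{\mathbf x}_{I'}\rangle}N\to\rho-V,\qquad\frac{\langle\bar{\mathbf x}_I,\mathbf e_l\rangle}{\sqrt N}\to\sqrt{\rho-V}.$$
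For $k\ne l$, the vector $\mathbf n_k$ is independent of $\mathbf x_l$. By Jensen's inequality, $\langle\bar{\mathbf x}_I,\mathbf n_k\rangle$ has bounded moments. Hence $N^{-1/2}\sum_{k\ne l}|\langle\bar{\mathbf x}_I,\mathbf e_k\rangle|$ is $O(PN^{-1/4})$ in every $L^p$.

It follows that $\langle\mathbf F_\nu,\bar{\mathbf x}_I\rangle$ has bounded moments under $\mathbb Q$, and that
$$\big(\omega_l,y_l,\langle\mathbf F_\nu,\bar{\mathbf x}_I\rangle,\langle\mathbf F_\nu,\bar{\mathbf x}_{I'}\rangle\big)\Rightarrow\big(\omega,y,\omega+\sqrt{V-v_0}\,\xi,\omega+\sqrt{V-v_0}\,\xi'\big),$$
with $(\omega,y)\sim Q$ and independent standard normal $\xi,\xi'$. Here we used $a-(\rho-V)=V-v_0$.

Now $\mathbb E_\xi\,\mathcal N(y;\omega+\sqrt{V-v_0}\,\xi,v_0)=\mathcal N(y;\omega,V)$. Expanding the square with (11), we obtain
$$\mathbb E_{\mathbb Q}\big(p_l(y_l\mid\mathbf F_\nu)-\mathcal N(y_l;\omega_l,V)\big)^2\to0,$$
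where the negative moments of $v_I$ justify the passage to the limit. The difference of the logarithms thus tends to zero in probability. Finally, Jensen's inequality in (11) gives
$$-\log p_l(y_l\mid\mathbf F_\nu)\le\mathbb E_{I\mid\mathcal D}\Big[\tfrac12\log(2\pi v_I)+\frac{(y_l-\langle\mathbf F_\nu,\bar{\mathbf x}_I\rangle)^2}{2v_I}\Big].$$
The right side is bounded in $L^2$, so the positive part in the lemma is uniformly integrable. No estimate depends on $l$. ∎

### 4.3 End of the proof

Let $\mathcal A$ be the event that $\Lambda_\nu\ge e^{\gamma P/2}$ and $\prod_l\frac{dQ}{d\mathcal P_f}(\omega_l,y_l)\le e^{\Gamma''P}$. Lemma 7 and the law of large numbers give $\mathbb Q(\mathcal A)\to1$. So w.h.p. $\mathbb Q(\mathcal A\mid\mathcal D)\ge1/2$, and then
$$\Pr(\mathcal A\mid\mathcal D)\ge\tfrac12e^{-\Gamma''P}\gg1/N.$$
Given $\mathcal D$, there are at least $cN$ faulty sensors, and they are iid. W.h.p. one of them satisfies $\mathcal A$. Thus $\max_\nu\Lambda_\nu\to\infty$, which completes the proof of Theorem 1. ∎

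## 5 Application to the phase transition of Cal-AMP

The phase diagrams of [2] are drawn at fixed $P$. Let $\rho<1$ and consider Gaussian faults with $m_f=0$. By symmetry, the matrices in the state evolution of Cal-AMP [9] are multiples of the identity.

For $P$ pairs $(\omega_l,y_l)$, put $\kappa=\epsilon/(1-\epsilon)$ and
$$\varpi=\big(1+\kappa e^{-\sum_l\ell(\omega_l,y_l)}\big)^{-1},\qquad w=\frac{\|\mathbf y-\boldsymbol\omega\|^2}{PV},\qquad\eta_P(V)=\mathbb E_w[w(1-\varpi)].$$
Here $\varpi$ is the posterior probability that the sensor works. The output function is $\varpi(\mathbf y-\boldsymbol\omega)/V$, whose mean square per component is $(1-\epsilon)(1-\eta_P(V))/V$. The state evolution is therefore the map
$$V\mapsto\mathrm{mmse}\big(a(1-\eta_P(V))/V\big).\tag{12}$$
Let $\alpha_P(\sigma_f)$ be the infimum of the rates $\alpha>0$ for which (12) has no fixed point in $(0,\rho]$. The calibrated transition is $\alpha^{\rm cal}=\alpha_{\rm CS}/(1-\epsilon)$.

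**Theorem 3.** *Let $\rho<1$, $\epsilon\in(0,1)$, $\sigma_f>0$ and $V_c=V(\alpha_{\rm CS})$. The threshold of the recursion (12) satisfies*
$$\lim_{P\to\infty}-\frac1P\log\big(\alpha_P(\sigma_f)-\alpha^{\rm cal}\big)=\Gamma(V_c;0,\sigma_f).$$
*In particular, $\alpha_P(\sigma_*(V_c))>\alpha_P(\rho)$ for all large $P$.*

*Proof.* Parametrizing the fixed points by $V=\mathrm{mmse}(q)$ gives
$$(1-\epsilon)\alpha_P=\sup_{q>0}\frac{\psi(q)}{1-\eta_P(\mathrm{mmse}(q))}.\tag{13}$$
The function $\Gamma(V)=\Gamma(V;0,\sigma_f)$ is continuous and positive on $(0,\rho)$. It is nonincreasing by data processing, since a prediction with larger $V$ can be simulated from one with smaller $V$.

Let $e_P=\mathbb E_w[1-\varpi]$, which is within constant factors of the Bayes error for one sensor. We have $e_P\le\max(1,\kappa)e^{-P\Gamma(V)}$, and $e_P=e^{-P\Gamma(V)+o(P)}$ by Chernoff's theorem [19]. For $L>1$,
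$$e_P/L-\Pr(w<1/L)\le\eta_P\le Le_P+\mathbb E[w1_{w>L}].$$
For a working sensor $Pw$ has law $\chi^2_P$. The two tail terms thus do not depend on $V$, and their exponential rates tend to infinity with $L$. Hence $\eta_P(V)$ and $\sup_{V'\le V}\eta_P(V')$ both equal $e^{-P\Gamma(V)+o(P)}$.

Taking $q=q_c:=q(\alpha_{\rm CS})$ in (13) gives the lower bound on the gap.

For the upper bound, note that $\mathbb E_w[1/\varpi]=1/(1-\epsilon)$. The inequalities of Cauchy–Schwarz and Hölder give
$$1-\eta_P=\mathbb E_w[w\varpi]\ge(1-\epsilon)(\mathbb E\sqrt w)^2\ge(1-\epsilon)/3.$$
So the ratio in (13) is below $\alpha_{\rm CS}$ on some interval $(0,q_1]$, for all $P$. Fix $q_2\in(q_1,q_c)$. On $[q_1,q_2]$, $\psi$ stays away from $\alpha_{\rm CS}$ and $\eta_P\to0$ uniformly, so the ratio is below $\alpha_{\rm CS}$ for large $P$. For $q\ge q_2$ it is at most $\alpha_{\rm CS}+e^{-P\Gamma(\mathrm{mmse}(q_2))+o(P)}$. Letting $q_2\uparrow q_c$ proves the limit. The last claim follows from Theorem 2, part 1. ∎

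## 6 Conclusion

In the faulty sensors model of [2], a logarithmic number of signals locates every fault, even when none of the signals can be reconstructed. For $a<\rho$ we found the exact constant and reached it in polynomial time. The worst signal-independent behaviour of a faulty minority is then a Gaussian noise quieter than a true measurement. Such a sensor gives itself away slightly through its variance, but its readings land near the predictions more often.

For $\rho<a<\alpha_{\rm CS}$ and Gaussian faults, exhaustive search needs one signal, while our guarantee requires $(\log N)/\Gamma$. We have not proved that this is optimal among efficient algorithms, and we leave that question open.

## Appendix A: Proof of Lemma 1

Put $b=1/(1+q)$. The density of $\sqrt q\,x+\xi$ is $p_0+p_1$, where $p_0=(1-\rho)\mathcal N(y;0,1)$ and $p_1=\rho\,\mathcal N(y;0,1/b)$. Its Fisher information is $1-\psi(q)$ [4]. It also equals
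$$\int y^2\frac{(p_0+bp_1)^2}{p_0+p_1}\,dy=1-\rho+\rho b-(1-b)^2A(b),\qquad A(b)=\int\frac{y^2p_0p_1}{p_0+p_1}\,dy.$$
Therefore
$$\rho-\psi(q)=b\,\big[\rho-(1-b)^2A(b)/b\big].$$
Both $p_0/b$ and $p_1/b$ decrease with $b$. The function $uv/(u+v)$ is increasing in each variable and homogeneous of degree one, so $A(b)/b$ is nonincreasing. The bracket is thus nondecreasing in $b$, which proves the first claim.

As $b\to0$, $A(b)\to0$ by dominated convergence, so $\psi\to\rho$. If $\rho<1$, then $A(b)/b\to\infty$ by monotone convergence. Hence $\psi>\rho$ for large $q$, and its supremum is attained. ∎

## Appendix B: Proof of Lemma 2

Condition on $\mathbf F$ (of bounded norm), on $S$, on the supports, and in the colluding case on the faulty readings. The remaining randomness is Gaussian. Let $\overline{\mathbf W}$ be the conditional mean of $\mathbf W$. For sign vectors $\mathbf v,\mathbf v'$,
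$$\mathbf v^T\mathbf W\mathbf v'=\frac1{P'}\sum_l(\mathbf v\odot\mathbf u_l)^T\mathbf G(\mathbf v'\odot\mathbf u_l)$$
is a $C\sqrt{N/P}$-Lipschitz function of these Gaussian variables. A union bound over the $4^M$ choices gives $\|\mathbf W-\overline{\mathbf W}\|_\square\le CN/\sqrt P$ w.h.p.

By independence and oddness of the sine, $\overline{\mathbf W}$ vanishes on $S^c\times S$. For Gaussian faults it also vanishes on $S^c\times S^c$. Passing to a submatrix does not increase $\|\cdot\|_\square$, so only the block $S\times S$ remains.

Let $\mathbf D_l$ be the diagonal indicator matrix of the support of $\mathbf x_l$. Put $\mathbf H^l=\mathbf F(\mathbf D_{2l}+\mathbf D_{2l-1})\mathbf F^T$, and let $\overline{\mathbf H}$ be its average over $l$. For distinct $\mu,\nu\in S$, the conditional mean of $u_{\mu l}u_{\nu l}$ is
$$e^{-(H^l_{\mu\mu}+H^l_{\nu\nu})/2}\sinh H^l_{\mu\nu}.$$
W.h.p. all entries of $\mathbf G$ and of the matrices $\mathbf H^l-2\rho\mathbf I$ are at most $N^{-1/2}\log N$ in absolute value. Hence
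$$\overline W_{\mu\nu}=e^{-2\rho}G_{\mu\nu}\overline H_{\mu\nu}+O(N^{-3/2}\log^3N).$$
Also $\mathbb E(\overline H_{\mu\nu}-2\rho G_{\mu\nu})^2=O(1/(NP))$ and $\mathbb EG_{\mu\nu}^2=1/N$. By Cauchy–Schwarz, w.h.p. $\sum_{S\times S}|\overline W_{\mu\nu}-\beta G_{\mu\nu}^2|=o(N)$.

It remains to bound the matrix $\mathbf A$ with zero diagonal and $A_{\mu\nu}=G_{\mu\nu}^2-1/N$. We have $\|\mathbf A\|_\square^2\le M\sum_{\mu,\nu}|(\mathbf A^2)_{\mu\nu}|$, where $\mathbf A^2$ is the matrix square. For $\mu\ne\nu$, given $\mathbf F_\mu$ and $\mathbf F_\nu$, the terms $A_{\mu\gamma}A_{\gamma\nu}$ with $\gamma\notin\{\mu,\nu\}$ are independent. Each is $O(N^{-2})$ in $L^2$ and has conditional mean
$$N^{-2}\big[(\|\mathbf F_\mu\|^2-1)(\|\mathbf F_\nu\|^2-1)+2G_{\mu\nu}^2\big],$$
which is $O(N^{-3})$ in $L^1$. So $\mathbb E|(\mathbf A^2)_{\mu\nu}|=O(N^{-3/2})$, while $\mathbb E(\mathbf A^2)_{\mu\mu}=O(1/N)$. Thus $\mathbb E\|\mathbf A\|_\square^2=O(N^{3/2})$. ∎

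## Appendix C: Proof of Lemma 6

We work with one signal, whose support $I$ is conditioned as in Section 4.1. Let $E_K$ be the minimal mean square error per component from $K$ noiseless measurements $\mathbf z$. We first show that $E_K\to V(a)$ whenever $K/N\to a<\rho$.

*Upper bound.* Project the AMP iterate $\mathbf x^t$ on the ball of radius $2\sqrt N$, which w.h.p. leaves it unchanged. State evolution then holds in mean square and gives $\limsup E_K\le V_t$ for every $t$.

*Lower bound.* Let $H_K$ and $H_K^\Delta$ be the differential entropies of $\mathbf z$ and of $\mathbf z+\sqrt\Delta\,\mathbf w$ given the matrix. Adding noise cannot increase the information about $I$. Hence $H_K^\Delta-H_K$ is at most the same difference given $I$. With $\mathbf A$ the $K\times|I|$ submatrix on the support, this gives
$$0\le H_K^\Delta-H_K\le\frac\Delta2\,\mathbb E\operatorname{tr}(\mathbf A\mathbf A^T)^{-1}=\frac\Delta2\,\mathbb E\frac{NK}{|I|-K-1}\le C\Delta N.\tag{14}$$

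For fixed $\Delta$, the entropy $H_K^\Delta$ is $O(N)$ on the conditioning event and on its complement. The conditioning therefore changes it by $o(N)$, and (2) gives
$$H_K^\Delta/N\to\mathcal S_\Delta(a):=\inf_v\Big[\frac a2\log\big(2\pi e(v+\Delta)\big)+\Psi(v)\Big].$$

Fix $a_1\in(a,\rho)$. We have $\Psi(0^+)=\infty$, and $\Psi'(v)=-q/2$ where $\mathrm{mmse}(q)=v$. A minimizer $v_1$ at rate $a_1$ is thus interior, and its $q$ equals $a_1/(v_1+\Delta)$. So $\psi(q)<a_1$, and Lemma 1 gives $v_1>V(a_1)$. Using $v_1$ as a trial value at rate $a$,
$$\mathcal S_\Delta(a_1)-\mathcal S_\Delta(a)\ge\frac{a_1-a}2\log\big(2\pi eV(a_1)\big).\tag{15}$$

The increments $H_{K+1}-H_K$ are nonincreasing, because the rows are exchangeable. A new measurement is predicted with mean square error $E_K$. For $K_1=\lfloor a_1N\rfloor$, the Gaussian bound on entropy therefore gives
$$\tfrac12\log(2\pi eE_K)\ge H_{K+1}-H_K\ge\frac{H_{K_1}-H_K}{K_1-K}.$$
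Use (14) and (15), and let $N\to\infty$, then $\Delta\to0$, then $a_1\downarrow a$. By continuity of $V$, we get $\liminf E_K\ge V(a)$.

*The posterior mean.* By orthogonality, $\mathbb E\|\mathbf x^t-\hat{\mathbf x}\|^2/N\to V_t-V$. Since $\|\mathbf x^t\|^2/N\to\rho-V_t$ and $V_t\downarrow V$, we obtain $\|\hat{\mathbf x}\|^2/N\to\rho-V$ in probability.

*The posterior covariance.* Let $\mathbf u$ be a top unit eigenvector of $\boldsymbol\Sigma$, and take $n=\lceil\sqrt N\rceil$ new measurements. The statistic
$$\frac Nn\sum_{\mu\ \rm new}\langle\mathbf F_\mu,\mathbf u\rangle\langle\mathbf F_\mu,\mathbf x\rangle$$
estimates $\langle\mathbf u,\mathbf x\rangle$ without bias, with variance at most $2\|\mathbf x\|^2/n$. Substituting it for the $\mathbf u$-component of $\hat{\mathbf x}$ gives
$$E_{K+n}\le E_K-\mathbb E\|\boldsymbol\Sigma\|_{\rm op}/N+2/n.$$
Both $E_K$ and $E_{K+n}$ tend to $V(a)$, so $\mathbb E\|\boldsymbol\Sigma\|_{\rm op}=o(N)$. ∎
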